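\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{Polynomial Filters and the Cost of Threshold Regularization in Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold regularization nearly matches the best non-monotonic filter in a discrete inverse problem, but it is computed from a singular value decomposition. We ask what can be achieved with only $q$ matrix-vector products, under Gaussian white noise and in exact arithmetic. We prove that, up to a constant factor and a small remainder, no adaptive randomized algorithm has a smaller maximal risk than the best polynomial filter using twice as many products. The maximum is over all singular vectors, and over all signals and multiplicities below prescribed bounds. The singular values and the signal bounds are arbitrary. The bounds on the multiplicities must be at least logarithmic in the dimension, and the constant tends to one as they grow beyond this order. We also construct an estimator that mimics the best polynomial filter bounded on the spectrum, with logarithmic losses in cost and risk. For finely discretized problems whose singular values decay polynomially, in clusters of at most three, we deduce the minimax risk over weighted $\ell^p$ balls as a function of $q$, up to logarithms.
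\end{abstract}

\noindent \textbf{Keywords}: Inverse problems; oracle inequalities; thresholding; matrix-vector complexity\\
\noindent \textbf{Subject Class. MSC-2020}: 62G05, 62C20, 65F22, 68Q17

\section{Introduction}

Consider the estimation of a vector $x\in\R^n$ from
$$ y=Ax+\varepsilon, $$
where $A$ is an ill-conditioned matrix and $\varepsilon$ is a Gaussian white noise. A filter method multiplies each coefficient of $A^{-1}y$ in the singular basis by a weight. Classical weights are monotonic in the singular value. Rochet \cite{Ro} points out that this restriction can be costly, and shows that a threshold rule performs as well as the best unrestricted filter up to a factor $\log n$; see also \cite{DJ} and \cite{CGPT}. He notes a drawback as well. The threshold rule needs the singular value decomposition (SVD) of $A$, which Tikhonov regularization does not.

In large problems, $A$ is usually available through routines that apply $A$ and $A^\top$ to a vector, and the number of calls measures the cost. This raises two questions. How much of the gain of non-monotonic filters survives when only $q$ products are allowed? And can it be obtained without prior information on $x$?

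Statistical work on iterative regularization has mostly concerned the stopping time of a given method, such as the Landweber iteration \cite{BHR} or conjugate gradients \cite{HR}. It does not determine the best use of $q$ products. On the computational side, the optimality of Krylov methods among deterministic algorithms goes back to Nemirovsky \cite{Ne}. His adversary chooses the matrix in response to the queries, which is not possible when the data are random. For randomized algorithms, lower bounds are available for particular Gaussian ensembles \cite{SER}, \cite{BHSW}, and through a reduction to block Krylov methods \cite{Ch}, \cite{BN}, \cite{DEM}. The reduction handles general sets of eigenvalues, but it needs a dimension that is a large power of $q$, of order at least $q^6$ in Theorem 2.4 of \cite{DEM}. Thresholding calls for a different regime, where $q$ is comparable to the number of relevant singular vectors and the risk depends on how many singular values lie in each small window.

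We prove a lower bound that covers this regime. To every algorithm using $q$ products we associate, by an exact identity, a polynomial filter computable with $2q-1$ products. It follows that polynomial filters are nearly minimax among all algorithms, for arbitrary singular values and arbitrary bounds on the signal in each singular subspace. The one structural condition is that the class of operators allows each singular value to be repeated a logarithmic number of times, whatever the value of $q$. This is a counterpart, under a computational budget, of the theorem of Donoho, Liu and MacGibbon \cite{DLM} that linear estimators are nearly minimax on hyperrectangles.

We also give a threshold method that needs no SVD. For every invertible operator, it mimics the best polynomial filter that is bounded on the spectrum, up to logarithmic factors. The two results match for mildly ill-posed problems with regularly spread singular values, where they give the minimax rate for sparse signals as a function of the budget. For very sparse signals, the rate of thresholding is reached only when $q$ is, up to logarithms, as large as the number of coefficients that thresholding must inspect.

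Section \ref{s2} describes the model. The estimator and its oracle inequality are presented in Section \ref{s3}, the lower bounds in Section \ref{s4} and the rates in Section \ref{s5}. All proofs are in the Appendix.

\section{Problem setting}\label{s2}

The matrix $A$ is real, square and invertible, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$ known. Norms are Euclidean. Write $A\phi_i=b_i\psi_i$ for a singular system with $b_1\ge\dots\ge b_n>0$, and put
$$x_i=\langle x,\phi_i\rangle,\qquad y_i=\langle y,\psi_i\rangle,\qquad \varepsilon_i=\langle\varepsilon,\psi_i\rangle,\qquad y^\dagger=A^{-1}y.$$
A function $f$ defines the filter estimator $\hat x(f)=\sum_i f(b_i^2)b_i^{-1}y_i\phi_i$, whose quadratic risk is
$$ R(f;A,x)=\sum_{i=1}^n \big(1-f(b_i^2)\big)^2x_i^2+\sigma^2\sum_{i=1}^n b_i^{-2}f(b_i^2)^2. $$

A \textit{$q$-algorithm} receives $y$ and an independent random seed, and makes at most $q$ queries. A query consists of a vector $u$ and a choice between the answers $Au$ and $A^\top u$. Each query, and the final estimate, may be any Borel function of the seed, of $y$ and of the previous answers. Answers are exact and all other computations are free. For a class $\mathcal C$ of pairs $(A,x)$, we set
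$$ \mathcal M_q(\mathcal C)=\inf_{\hat x}\ \sup_{(A,x)\in\mathcal C}\E\Vert\hat x-x\Vert^2, $$
the infimum being over $q$-algorithms. These may depend on $\mathcal C$ and on the size of $A$.

Let $\mathcal F_q$ be the space of polynomials of degree at most $q$ that vanish at $0$. If $f(t)=tP(t)$ belongs to $\mathcal F_q$, then $\hat x(f)=A^\top P(AA^\top)y$ is computed with $2q-1$ products. We call
$$ R_q(A,x)=\min_{f\in\mathcal F_q}R(f;A,x) $$
the risk of the \textit{polynomial oracle}. No monotonicity is imposed on $f$. If the singular values are distinct, $R_n(A,x)$ is the risk of the best unrestricted filter, which is the benchmark of \cite{Ro}.

\section{Non-ordered filters without singular value decomposition}\label{s3}

\subsection{Polynomial threshold regularization}

Fix $\delta\in(0,1)$, let $s=\lceil16\log(4n/\delta)\rceil$, and draw independent standard Gaussian vectors $g_1,\dots,g_s$ in $\R^n$. With $M=AA^\top$, define
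\begin{equation}\label{crit}
\Gamma(P)=\Vert A^\top P(M)y\Vert^2-2\langle y,P(M)y\rangle+2\sigma^2\sum_{l=1}^s\langle g_l,P(M)g_l\rangle .
\end{equation}
Let $\widehat P$ minimize $\Gamma$ over the polynomials of degree at most $2q-1$ that are non-negative on $[0,\infty)$. Our estimator is
$$ \hat x_q=A^\top\widehat P(M)y. $$
It takes $4q-1$ products starting from $y$ and $2q-1$ products starting from each $g_l$, hence at most $(2s+4)q$ in total. The admissible polynomials are of the form $S_0(t)+tS_1(t)$ with $S_0,S_1$ sums of squares, so the minimization is a semidefinite program with matrices of order $O(q)$.

If the last sum in \eqref{crit} were replaced by an average, $\Gamma$ would be the unbiased risk criterion of \cite{CGPT}, with the trace estimated by simulation as in \cite{Gi}. Taking the sum inflates the penalty by a logarithmic factor, and the sign constraint turns it into an $\ell^1$ penalty on the filter. For distinct singular values and large $q$, the estimator is the non-negative garrote \cite{Br}, \cite{Ga} in the singular basis, with thresholds of order $\sigma\sqrt s$ on the $y_i$.

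\subsection{Oracle inequality}

Write $\Vert f\Vert_A=\max\{1,|f(b_1^2)|,\dots,|f(b_n^2)|\}$.

\begin{theorem}\label{upper} For every $A$ and $x$, with probability at least $1-\delta$, we have for all $q\ge1$,
$$ \Vert\hat x_q-x\Vert^2\le 324\,s\ \inf_{f\in\mathcal F_q}\Vert f\Vert_A^2\,R(f;A,x). $$
\end{theorem}

Remark 1. The right-hand side does not increase with $q$. No stopping rule is needed to preserve the guarantee, and one may simply use the whole budget. For $q=n$ and distinct singular values, we recover the comparison with the best unrestricted filter in \cite{Ro}, here with high probability.\\

Remark 2. The inequality is useful for bounded filters, a usual requirement in regularization theory \cite{EHN}. The bound is needed only on the spectrum. The polynomial may be very large between isolated singular values, and the rates of Section \ref{s5} depend on this freedom.

\section{Optimality among all algorithms}\label{s4}

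\subsection{The filter of an algorithm}

Fix distinct positive numbers $\beta_1,\dots,\beta_d$ and variances $v_1,\dots,v_d\ge0$. For a vector $m$ of positive integers, define a law $\PP_m$ as follows. The matrix is $A=U\Sigma V^\top$, where $U,V$ are independent Haar orthogonal matrices and $\Sigma$ is diagonal, with $\beta_j$ repeated $m_j$ times. Let $\Pi_j$ be the projector onto the right singular subspace of $\beta_j$. Given $A$, the signal is $x\sim\mathcal N(0,\sum_jv_j\Pi_j)$, and $y=Ax+\varepsilon$. The mean risk of a filter on one coordinate of the $j$-th subspace is
$$ r_j(f)=v_j\big(1-f(\beta_j^2)\big)^2+\sigma^2\beta_j^{-2}f(\beta_j^2)^2 . $$
We write $m-2e_j$ for the vector obtained by lowering $m_j$ by two.

\begin{theorem}\label{identity} For every $m$ and every $q$-algorithm with bounded output $\hat x$, there exists $f\in\mathcal F_q$ such that, for all $j$ with $m_j\ge3$,
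\begin{equation}\label{id}
\E_{m-2e_j}\langle\hat x,\Pi_jy^\dagger\rangle=f(\beta_j^2)\ \E_{m-2e_j}\Vert\Pi_jy^\dagger\Vert^2,
\end{equation}
and
\begin{equation}\label{loss}
\E_{m-2e_j}\Vert\Pi_j(\hat x-x)\Vert^2\ge(m_j-2)\,r_j(f).
\end{equation}
\end{theorem}

Thus the regression coefficients of $\hat x$ on the components of $y^\dagger$ lie on one polynomial of degree at most $q$, provided each is computed after removing two copies of the corresponding singular value. No relation between $q$ and the dimension is required.

For an algorithm that only explores the Krylov space of $y$, this comes from the classical formula $\E[\chi^2_kh(\chi^2_k)]=k\,\E h(\chi^2_{k+2})$. In general, each singular value contributes to the characteristic function of the observed inner products the inverse square root of a determinant. Removing two copies multiplies by this determinant, which cancels the denominator in Cramer's rule. The resulting argument is in the spirit of the polynomial method of query complexity \cite{Be}.

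\subsection{Minimax bounds}

Fix a reference pair $(A_0,x_0)$ in dimension $n$. Let $\beta_j$ be the distinct singular values of $A_0$, with multiplicities $m_j$ and projectors $\Pi^0_j$. Define $\mathcal C(A_0,x_0)$ as the class of pairs $(A,x)$, in any dimension up to $n$, such that the singular values of $A$ are among the $\beta_j$, the multiplicity of $\beta_j$ is at most $m_j$, and $\Vert\Pi_jx\Vert\le\Vert\Pi_j^0x_0\Vert$ for all $j$. The singular vectors of $A$ are arbitrary. Every filter attains its maximal risk over this class at $(A_0,x_0)$.

For $\alpha,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$, we consider the following condition.\\

A1. For all $j$, $\ m_j\ge C_0\,\alpha^{-2}\log(n/\delta)$.

\begin{theorem}\label{main} Under \emph{A1}, the class $\mathcal C=\mathcal C(A_0,x_0)$ satisfies, for all $q\ge1$,
$$ \mathcal M_q(\mathcal C)\ge(1-\alpha)R_q(A_0,x_0)-\delta\Vert x_0\Vert^2
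\qquad\text{and}\qquad \mathcal M_{2q-1}(\mathcal C)\le R_q(A_0,x_0). $$
\end{theorem}

Remark 3. Nothing is assumed on the location of the singular values, on the signal or on the noise level. Up to the factor two in the budget, the search for an optimal algorithm reduces to a weighted least squares problem with $q$ unknowns.\\

Remark 4. The algorithm may know the $\beta_j$ and the bounds defining $\mathcal C$. The proof uses that it does not know the exact multiplicities. We make no claim about the class of rotations of a single matrix with known simple spectrum.\\

If $A_0$ does not satisfy A1, one may enlarge the class. Let $\mathcal C_L(A_0,x_0)$ be defined as above, with the bounds $m_j$ replaced by $Lm_j$ and the dimension allowed to reach $Ln$.

\begin{corollary}\label{any} There is an absolute constant $C_1$ with the following property. For every $(A_0,x_0)$, $\delta\in(0,1/2]$ and $q\ge1$, with $L=\lceil C_1\log(n/\delta)\rceil$,
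$$ \mathcal M_q(\mathcal C_L)\ge\tfrac12R_q(A_0,x_0)-\delta\Vert x_0\Vert^2
\qquad\text{and}\qquad \mathcal M_{2q-1}(\mathcal C_L)\le L\,R_q(A_0,x_0). $$
\end{corollary}

The optimal filter in these results depends on $x_0$ and need not be bounded. To compare with Theorem \ref{upper}, call an algorithm \textit{$K$-stable}, for $K\ge1$, if $\E\Vert\Pi\hat x\Vert^2\le K^2\,\E\Vert\Pi y^\dagger\Vert^2$ for every $(A,x)$ and every projector $\Pi$ onto a right singular subspace of $A$. Such an algorithm amplifies no component of the least squares solution by more than $K$.

\begin{corollary}\label{stable} Assume \emph{A1} with $\alpha=1/2$. If some $K$-stable $q$-algorithm has maximal risk $\mathcal M$ over $\mathcal C(A_0,x_0)$, then at every pair of this class, with probability at least $1-\delta$,
$$ \Vert\hat x_q-x\Vert^2\le648\,K^2s\,\big(\mathcal M+\delta\Vert x_0\Vert^2\big). $$
\end{corollary}

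The competitor may be designed for the class, whereas $\hat x_q$ uses no information on the singular values or the signal.

\section{Rates of convergence under a budget}\label{s5}

For mildly ill-posed problems, no stability condition is needed. Fix $\nu>0$, $a>0$, $0<p\le2$ and $\kappa\ge\max\{3^\nu,2^{\nu+1}/\nu\}$. Let $\mathcal D$ be the class of pairs $(A,x)$ in dimension $n$ satisfying the next two conditions.\\

A2. For all $i$, $\ \kappa^{-1}i^{-\nu}\le b_i\le\kappa i^{-\nu}$, and for $i\le n-3$, $\ b_i-b_{i+3}\ge\kappa^{-1}i^{-\nu-1}$.\\

A3. In some singular basis, $\ \sum_i(i^a|x_i|)^p\le1$.\\

\noindent For integers $k\ge1$, put
$$ \tau_k^2=\sigma^2k^{2\nu}\max\big\{1,(k/q)^{\nu+1}\big\},\qquad
t_k=\min\big\{k^{-2a},\ k^{-ap}\tau_k^{2-p},\ \sigma^2k^{2\nu+1}\big\}, $$
and
$$ \rho(q)=q^{-2a(\nu+1)/\nu}+\max_{k\ge1}t_k. $$

\begin{theorem}\label{rates} There are constants $C,n_0$, depending only on $\nu,\kappa,a,p$, such that for $n\ge n_0$, $1/n\le\sigma\le1$ and $1\le q^{2+2/\nu}\le n$,
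$$ (\log n)^{-C}\rho(q)\le\mathcal M_q(\mathcal D)\le(\log n)^{C}\rho(q). $$
The upper bound is attained by the estimator of Section \ref{s3}, with $\delta=e^{-(\log n)^2}$ and degree parameter $\lfloor q/(2s+4)\rfloor$, projected onto the unit ball. It is taken to be $0$ if this parameter is $0$.
\end{theorem}

Remark 5. The formula says that $q$ products separate singular values at distance $q^{-\nu-1}$. The first $q$ coefficients can be treated individually. A coefficient of rank $k>q$ can only be kept together with the noise of about $(k/q)^{\nu+1}$ neighbors. Coefficients beyond the rank $q^{1+1/\nu}$ are lost. The conditions on $n$ only ask for a fine enough discretization, and $n$ enters the bounds through its logarithm.\\

Remark 6. Set $q_1=\sigma^{-2\nu/((\nu+1)(2a+2\nu+1))}$ and $q_2=\sigma^{-1/(a+\nu)}$. For $p=2$, the classical rate $\sigma^{4a/(2a+2\nu+1)}$ is reached at $q=q_1$. For very sparse signals, namely when $ap<\nu(2-p)$, we find
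$$ \rho(q)\asymp\begin{cases}
q^{-2a(\nu+1)/\nu}&\text{if } q\le q_1,\\[2pt]
\big(\sigma^2/q^{\nu+1}\big)^{2a/(2a+3\nu+1)}&\text{if } q_1\le q\le q_2,\\[2pt]
\sigma^{2a/(a+\nu)}&\text{if } q\ge q_2.
\end{cases} $$
The last line is the rate of thresholding, and $q_2$ is the last rank at which a coefficient can exceed its noise level. Up to logarithms, this rate therefore costs one product per coefficient to be inspected, whatever the algorithm. The middle line gives the best compromise for smaller budgets.

\section{Appendix}

\subsection{Technical lemmas}

The first two lemmas are stated in the setting of Theorem \ref{identity}. Put $w_j=\beta_j^2v_j+\sigma^2$ and
$$ z_j=\beta_j\Pi_jy^\dagger=\sum_{i:\,b_i=\beta_j}y_i\phi_i . $$
Let $(c_j)$ be real numbers, indexed by the $j$ with $m_j\ge3$, such that
\begin{equation}\label{annih}
\sum_jc_j\beta_j^{2l-1}=0,\qquad l=1,\dots,q.
\end{equation}
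All the laws $\PP_{m-2e_j}$ have the same dimension $N=\sum_jm_j-2$. For a bounded statistic $T$ with values in $\R^N$, set
$$ \Lambda(T)=\sum_jc_j\,\frac{\E_{m-2e_j}\langle T,z_j\rangle}{(m_j-2)w_j}. $$

\begin{lemma}\label{fixed} If $T$ is a bounded Borel function of $y$ and of the answers to $q$ fixed queries, then $\Lambda(T)=0$.
\end{lemma}

\noindent\textit{Proof.} Let the queries to $A$ span a space of dimension $q'$ and those to $A^\top$ a space of dimension $q''$, so that $q'+q''\le q$. Draw independent standard Gaussian matrices $G$ and $H$ of sizes $N\times q'$ and $N\times q''$, and form
$$ X=[\,y,\ H,\ AG\,],\qquad Y=[\,0,\ A^\top H,\ G\,]. $$
Choose orthogonal matrices $O_1(G)$ and $O_2(H)$ sending the two query spaces onto the ranges of $G$ and $H$. The triple $(O_2^\top AO_1,O_2^\top y,O_1^\top z_j)$ has the law of $(A,y,z_j)$. Hence we may replace $T(A,y)$ by $O_1T(O_2^\top AO_1,O_2^\top y)$, which is a bounded function of $(X,Y)$. We denote it again by $T$.

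For orthogonal $O,O'$, the triples $(X,Y,z_j)$ and $(OX,O'Y,O'z_j)$ have the same law. We may therefore replace $T$ by the Haar average of $O'^\top T(OX,O'Y)$. This average is fixed by every orthogonal matrix that fixes the columns of $Y$, so it lies in their span. Since the Gram matrices $W=(X^\top X,Y^\top Y)$ form a maximal invariant, the average equals $Yh(W)$ for a Borel function $h$, which does not depend on $j$. It vanishes if $q'+q''=0$, and we exclude this case from now on. By dominated convergence, we may assume that $h$ is bounded. As $\langle Yh(W),z_j\rangle=\langle h(W),Y^\top z_j\rangle$, it remains to show that the finite vector measure
\begin{equation}\label{measure}
\mathcal B\ \longmapsto\ \sum_jc_j\,\frac{\E_{m-2e_j}\big[Y^\top z_j\,\ind\{W\in\mathcal B\}\big]}{(m_j-2)w_j}
\end{equation}
is zero. We compute its Fourier transform.

Express $y$ and $H$ in the left singular basis and $G$ in the right one. The $i$-th rows together form a vector $Z_i\in\R^{1+q''+q'}$. These vectors are independent and centered Gaussian, with covariance $\mathrm{diag}(w_j,I)$ when $b_i=\beta_j$. In these bases, the rows of $X$ and $Y$ are $D_1(b_i)Z_i$ and $D_2(b_i)Z_i$, where
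$$ D_1(b)=\mathrm{diag}(1,I_{q''},bI_{q'}),\qquad D_2(b)=\mathrm{diag}(0,bI_{q''},I_{q'}). $$
With $u_0$ the first coordinate vector, $Y^\top z_j=\sum_{i:\,b_i=\beta_j}D_2(\beta_j)Z_iZ_i^\top u_0$. For real symmetric matrices $\Theta_1,\Theta_2$,
$$ \langle\Theta,W\rangle:=\mathrm{tr}(\Theta_1X^\top X)+\mathrm{tr}(\Theta_2Y^\top Y)=\sum_iZ_i^\top Q(b_i)Z_i, $$
where $Q=D_1\Theta_1D_1+D_2\Theta_2D_2$. Put $\Omega_j=\mathrm{diag}(w_j^{-1},I)-2\mathrm iQ(\beta_j)$. For a row $Z$ attached to $\beta_j$, let $\varphi_j=\E e^{\mathrm iZ^\top Q(\beta_j)Z}$. The usual Gaussian integrals give
$$ \varphi_j^{-2}=w_j\det\Omega_j,\qquad \E\big[ZZ^\top e^{\mathrm iZ^\top Q(\beta_j)Z}\big]=\varphi_j\,\Omega_j^{-1}. $$
With $\Phi=\prod_l\varphi_l^{m_l}$, we obtain
\begin{align*}
\E_{m-2e_j}\big[Y^\top z_j\,e^{\mathrm i\langle\Theta,W\rangle}\big]
&=(m_j-2)\,\Phi\,\varphi_j^{-2}\,D_2(\beta_j)\,\Omega_j^{-1}u_0\\
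&=(m_j-2)\,w_j\,\Phi\ D_2(\beta_j)\,\mathrm{adj}(\Omega_j)\,u_0 .
\end{align*}

The entries of $\mathrm{adj}(\Omega_j)u_0$ are signed minors that omit the first row of $\Omega_j$, so they do not involve $w_j$. Hence $D_2(\beta_j)\mathrm{adj}(\Omega_j)u_0=F(\beta_j)$, for a vector $F$ of polynomials that does not depend on $j$.

The first entry of $D_2$ is zero, so only the minors that keep the first column contribute to $F$. They have order $q'+q''\le q$. The entries of the first column have degree at most one in $b$, and the others at most two. After multiplication by $D_2$, this gives $\deg F\le2q$. Next, let $J=\mathrm{diag}(1,I_{q''},-I_{q'})$. We have $D_1(-b)=JD_1(b)$ and $D_2(-b)=-JD_2(b)$, hence $Q(-b)=JQ(b)J$. As $Ju_0=u_0$, it follows that $F(-b)=-F(b)$.

Thus $F$ is odd, of degree at most $2q-1$. The Fourier transform of \eqref{measure} equals $\Phi\sum_jc_jF(\beta_j)$, which is zero by \eqref{annih}. \hfill$\square$

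\begin{lemma}\label{adaptive} If $\hat x$ is the bounded output of a $q$-algorithm, then $\Lambda(\hat x)=0$.
\end{lemma}

\noindent\textit{Proof.} By conditioning on the seed, we may assume the algorithm deterministic. We may also assume that it makes exactly $q$ queries.

Suppose first that the queries take values in a countable set. For each sequence $\mathbf u$ of $q$ queries, the event that the algorithm makes exactly these queries is determined by $y$ and by the answers to the fixed queries $\mathbf u$. So is the output on this event. Thus $\hat x=\sum_{\mathbf u}T_{\mathbf u}$, where the $T_{\mathbf u}$ have disjoint supports and satisfy the assumption of Lemma \ref{fixed}. Dominated convergence gives $\Lambda(\hat x)=0$.

In general, let $\bar\PP$ be the average of the laws $\PP_{m-2e_j}$, and encode the choice between $A$ and $A^\top$ by a number $\pm1$. The algorithm consists of $q+1$ Borel maps between Euclidean spaces. Let $\eta>0$. By Lusin's theorem, each map is continuous on a compact set, chosen so that with $\bar\PP$-probability at least $1-\eta$, all the arguments met during the run lie in these sets. Extend the restrictions continuously by Tietze's theorem, keeping the bound on the output.

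Now run the extended maps, using the sign of the encoded number and rounding each query vector to a grid. This algorithm has countably many possible queries. On the event above, an induction on the steps shows that its queries, answers and output converge to the original ones as the mesh tends to zero. Hence $\hat x$ is a limit in $\bar\PP$-probability of uniformly bounded outputs on which $\Lambda$ vanishes. Since the $z_j$ are integrable, $\Lambda(\hat x)=0$. \hfill$\square$\\

The next lemma uses the classical device of placing roots at the outlying singular values, as in \cite{AL}.

\begin{lemma}\label{approx} Assume $b_i\le\kappa i^{-\nu}$ for all $i$. Let $1\le q\le n$, $h=q^{-\nu-1}$ and $\eta\in(0,1)$. If $g$ is entire and $|g(z)|\le2$ for $|\mathrm{Im}\,z|\le h$, there is a polynomial $P$ of degree at most $Cq\log(2q/\eta)$ with $|P-g|\le\eta$ on $\Sigma=\{0,\pm b_1,\dots,\pm b_n\}$. Here $C$ depends only on $\nu$ and $\kappa$.
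\end{lemma}

\noindent\textit{Proof.} Let $\gamma$ be the boundary of the rectangle with vertices $\pm3\kappa\pm\mathrm ih$. Its distance to $\Sigma$ is at least $h$. Put $\bar b=\kappa q^{-\nu}$ and $\eta'=\eta h/(6\kappa)$. For each $z\in\gamma$, we find a polynomial $\omega_z$ of the stated degree with $\max_\Sigma|\omega_z|\le\eta'|\omega_z(z)|$ and $\omega_z(z)\neq0$.

If $|z|\ge2\bar b$, take $\omega_z(b)=b^D\prod_{i\le q}(b^2-b_i^2)$. Then $|\omega_z|\le\bar b^D\kappa^{2q}$ on $\Sigma$, while $|\omega_z(z)|\ge(2\bar b)^Dh^{2q}$.

If $|z|<2\bar b$, then $|\mathrm{Im}\,z|=h$. With $T_D$ the Chebyshev polynomial and $l=\lceil\log_4(2q)\rceil$, take
$$ \omega_z(b)=T_D\Big(\frac b{4\bar b}\Big)\prod_{i:\,b_i>4\bar b}\big(1-(b/b_i)^{2l}\big). $$
The product has at most $q$ factors, and $|\omega_z|\le1$ on $\Sigma$. At $z$, the product has modulus at least $1-q4^{-l}\ge1/2$. Writing $z/(4\bar b)=\cos\theta$, we have $\sinh|\mathrm{Im}\,\theta|\ge1/(4\kappa q)$ and $|\cos D\theta|\ge\sinh(D|\mathrm{Im}\,\theta|)$.

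In both cases, $D$ of order $q\log(2q/\eta)$ is sufficient. The function
$$ P(b)=\frac1{2\pi\mathrm i}\oint_\gamma g(z)\,\frac{1-\omega_z(b)/\omega_z(z)}{z-b}\,dz $$
is a polynomial. The length of $\gamma$ is at most $16\kappa$, so Cauchy's formula gives $|P-g|\le16\kappa\eta'/(\pi h)\le\eta$ on $\Sigma$. \hfill$\square$

\begin{lemma}\label{width} Let $P$ be a real polynomial of degree at most $2q$ with $|P(0)|\ge1/2$, let $\ell\ge2$ be an integer and let $\Delta=1/(100q\ell)$. Suppose that every subinterval of $[-1,1]$ of length $\Delta$ contains a point where $|P|\le2^\ell/16$. Then $|P|\ge1/4$ on some interval of length $\Delta$ contained in $[-2/q,2/q]$.
\end{lemma}

\noindent\textit{Proof.} The function $S(u)=\sin((2q+1)\arcsin u)/((2q+1)u)$ is a polynomial of degree $2q$. It satisfies $S(0)=1$, $|S|\le1$ on $[-1,1]$, and $|S(u)|\le1/2$ for $1/q\le|u|\le1$. Let $D=2q(\ell+1)$ and
$$ g(u)=P(u)S(u)^\ell(1-u^2)^{4D},\qquad \Vert g\Vert=\max_{[-1,1]}|g|\ge1/2. $$
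By Chebyshev's extremal inequality, the maximum of $|PS^\ell|$ on $[-1,1]$ is at most $4^D$ times its maximum on $[-1/2,1/2]$. For $1/2\le u^2\le1$, this gives $|g(u)|\le4^D(2/3)^{4D}\Vert g\Vert<\Vert g\Vert$. So $\Vert g\Vert$ is attained at a point $u^*$ with $|u^*|<2^{-1/2}$.

Since $\deg g\le9D\le27q\ell$, Bernstein's inequality gives $|g'|\le45q\ell\Vert g\Vert$ on $[-0.8,0.8]$. Hence $|P|\ge|g|\ge1/4$ on $[u^*,u^*+\Delta]$. This interval contains a point $u$ with $|P(u)|\le2^\ell/16$. We must have $|u|<1/q$, for otherwise $|g(u)|\le1/16$. \hfill$\square$

\subsection{Proofs}

\noindent\textbf{Proof of Theorem \ref{upper}.} Put $\theta_i^2=\sigma^2\sum_l\langle g_l,\psi_i\rangle^2$, $\gamma_i=(1-\theta_i^2/y_i^2)_+$ and $\tilde x=\sum_i\gamma_ib_i^{-1}y_i\phi_i$. For an admissible $P$, let $\lambda_i=b_i^2P(b_i^2)\ge0$. Since $y_i^2-\theta_i^2=\gamma_iy_i^2-(\theta_i^2-y_i^2)_+$, we have
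\begin{equation}\label{square}
\Gamma(P)+\Vert\tilde x\Vert^2=\Vert A^\top P(M)y-\tilde x\Vert^2+2\sum_ib_i^{-2}\lambda_i(\theta_i^2-y_i^2)_+ .
\end{equation}

We first check that $\hat x_q$ is well defined. Almost surely, \eqref{square} is strictly convex and coercive in $\lambda$, so it is enough that the cone of attainable vectors $\lambda$ be closed. This holds if no non-zero admissible polynomial vanishes at all the $b_i^2$. Otherwise, such a polynomial has a double root at each distinct $b_i^2$. The squared Lagrange polynomials are then admissible, and the cone is that of all non-negative functions on the spectrum, which is closed.

By the Gaussian and chi-square tail bounds, with probability at least $1-4ne^{-s/16}\ge1-\delta$, we have $s\sigma^2/2\le\theta_i^2\le2s\sigma^2$ and $\varepsilon_i^2\le s\sigma^2/8$ for all $i$. We work on this event, where $|\varepsilon_i|\le\theta_i/2$. Fix $f\in\mathcal F_q$, and put $f_i=f(b_i^2)$, $K=\Vert f\Vert_A$ and
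$$ V=\sum_i\big[(1-f_i)^2x_i^2+f_i^2\theta_i^2b_i^{-2}\big]\le2s\,R(f;A,x). $$
We always have $|\tilde x_i-x_i|\le3\theta_i/(2b_i)$, and $\tilde x_i=0$ when $|x_i|\le\theta_i/(2b_i)$. Hence
$$ \Vert\tilde x-x\Vert^2\le9\sum_i\min\{x_i^2,\theta_i^2b_i^{-2}\}\le18V. $$
The polynomial $P(t)=f(t)^2/t$ is admissible. It gives the estimator $\hat x(f^2)$, and
$$ \Vert\hat x(f^2)-x\Vert^2\le2\sum_i\big[(1-f_i^2)^2x_i^2+f_i^4\varepsilon_i^2b_i^{-2}\big]\le8K^2V. $$
From $\Gamma(\widehat P)\le\Gamma(P)$ and \eqref{square}, we get $\Vert\hat x_q-\tilde x\Vert^2\le\Vert\hat x(f^2)-\tilde x\Vert^2+2V$. Therefore
$$ \Vert\hat x_q-x\Vert\le2\Vert\tilde x-x\Vert+\Vert\hat x(f^2)-x\Vert+\sqrt{2V}\le9K\sqrt{2V}, $$
which is the claim. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{identity}.} By Lemma \ref{adaptive}, the vector with entries $\E_{m-2e_j}\langle\hat x,z_j\rangle/((m_j-2)w_j)$ is orthogonal to every solution of \eqref{annih}. Its entries are therefore of the form $\beta_jP(\beta_j^2)$ with $\deg P\le q-1$. Since $\E_{m-2e_j}\Vert z_j\Vert^2=(m_j-2)w_j$, we obtain \eqref{id} with $f(t)=tP(t)$.

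Let $D_j=\Pi_j\hat x-f(\beta_j^2)\Pi_jy^\dagger$. It is a function of $A$, $y$ and the seed, and by \eqref{id} it is orthogonal to $\Pi_jy^\dagger$ in $L^2(\PP_{m-2e_j})$. The conditional mean of $\Pi_jx$ given these variables is $(\beta_j^2v_j/w_j)\Pi_jy^\dagger$, so $D_j$ is also orthogonal to $\Pi_jx$. Hence
$$ \E_{m-2e_j}\Vert\Pi_j(\hat x-x)\Vert^2\ge\E_{m-2e_j}\Vert f(\beta_j^2)\Pi_jy^\dagger-\Pi_jx\Vert^2=(m_j-2)\,r_j(f). $$
\hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{main}.} The upper bound is attained by the polynomial oracle of $(A_0,x_0)$. For the lower bound, take a $q$-algorithm with maximal risk $\mathcal M$ on $\mathcal C$. After projection, we may assume $\Vert\hat x\Vert\le\Vert x_0\Vert$.

Let $\theta=\alpha/4$ and $T=\lceil\theta^{-1}\log(n/\theta)\rceil$. For $C_0$ large, A1 and $m_j\le n$ imply $\theta^{-2}\le n$, and then $2T\le\theta m_j$ for all $j$. Draw independent $G_j\in\{0,\dots,T\}$ with $\PP(G_j=g)$ proportional to $(1-\theta)^g$, so that $\PP(G_j=T)\le\theta/n$. Set
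$$ \mu_j=m_j-2G_j,\qquad v_j=(1-\theta)\Vert\Pi_j^0x_0\Vert^2/m_j, $$
and draw $(A,x,y)$ from $\PP_\mu$. Write $\mathcal L_j(\mu)=\E_\mu\Vert\Pi_j(\hat x-x)\Vert^2$. Shifting $G_j$ by one gives
$$ \E\,\mathcal L_j(\mu)\ge\E\big[\mathcal L_j(\mu)\ind\{G_j\ge1\}\big]=(1-\theta)\,\E\big[\mathcal L_j(\mu-2e_j)\ind\{G_j<T\}\big]. $$
With probability at least $1-\theta$, all the $G_j$ are smaller than $T$, and then $\mu_j-2\ge(1-\theta)m_j>0$ for all $j$. For such a $\mu$, Theorem \ref{identity} provides $f_\mu\in\mathcal F_q$ with
$$ \sum_j\mathcal L_j(\mu-2e_j)\ge(1-\theta)\sum_jm_jr_j(f_\mu)\ge(1-\theta)^2R(f_\mu;A_0,x_0). $$
Consequently,
\begin{equation}\label{bayes}
\E\Vert\hat x-x\Vert^2\ge(1-\theta)^4R_q(A_0,x_0)\ge(1-\alpha)R_q(A_0,x_0).
\end{equation}

The event $\mathcal B=\{(A,x)\notin\mathcal C\}$ has probability at most $\sum_j\PP(\chi^2_{m_j}>(1+\theta)m_j)\le\sum_je^{-\theta^2m_j/8}$. For $C_0$ large, this is at most $(\delta/6)^2$. Since $\E\Vert x\Vert^4\le3\Vert x_0\Vert^4$, the Cauchy--Schwarz inequality gives
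\begin{equation}\label{trunc}
\E\Vert\hat x-x\Vert^2\le\mathcal M+\E\big[(\Vert x\Vert+\Vert x_0\Vert)^2\ind_{\mathcal B}\big]\le\mathcal M+6\Vert x_0\Vert^2\sqrt{\PP(\mathcal B)}.
\end{equation}
Together with \eqref{bayes}, this proves the result. \hfill$\square$\\

\noindent\textbf{Proof of Corollary \ref{any}.} Let $A_1$ be the direct sum of $L$ copies of $A_0$, and let $x_1$ be $x_0$ completed by zeros. Then $\mathcal C_L(A_0,x_0)=\mathcal C(A_1,x_1)$ and $R_q(A_0,x_0)\le R_q(A_1,x_1)\le LR_q(A_0,x_0)$. For $C_1$ large, $L\ge4C_0\log(nL/\delta)$, so Theorem \ref{main} applies with $\alpha=1/2$. \hfill$\square$\\

\noindent\textbf{Proof of Corollary \ref{stable}.} Projection onto a centered ball preserves $K$-stability. By \eqref{id} and the Cauchy--Schwarz inequality, the filters $f_\mu$ in the proof of Theorem \ref{main} satisfy $|f_\mu(\beta_j^2)|\le K$ for all $j$. That proof shows that one of them has $R(f_\mu;A_0,x_0)\le2(\mathcal M+\delta\Vert x_0\Vert^2)$. We use it in Theorem \ref{upper}. \hfill$\square$\\

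\noindent\textbf{Proof of Theorem \ref{rates}.} Constants $c,C$ depend only on $\nu,\kappa,a,p$, and $\lesssim$ denotes an inequality up to a factor $(\log n)^C$. We have $n^{-a}\le\rho(q)\le2$, and $\Vert x\Vert\le1$ on $\mathcal D$.\\

\textit{Upper bound.} We show that for each $(A,x)\in\mathcal D$ there is a filter $f$ of degree at most $Cq\log n$, vanishing at $0$, with $\Vert f\Vert_A\le2$ and $R(f;A,x)\lesssim\rho(q)$. This is enough. Indeed, apply it with $q'=\lfloor q/(C\log^3n)\rfloor$ in place of $q$, and use Theorem \ref{upper} and $\rho(q')\le(q/q')^C\rho(q)$. The exceptional event adds at most $4\delta$ to the risk. If $q'=0$, then $\rho(q)\gtrsim1$ and there is nothing to prove.

Let $h=q^{-\nu-1}$, $\eta=n^{-a-\nu-1}$ and $h'=h\sqrt{2\log(2/\eta)}$. We select a set $I$ of indices in the dyadic blocks $[k,2k)$. Say that $i\in I$ \textit{activates} the indices $l$ with $|b_l-b_i|\le2h'$. The cost of a block is the sum of $x_i^2$ over its unselected indices, plus the sum of $\sigma^2b_l^{-2}$ over the indices it activates.

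If a block contains a singular value below $3h'$, select nothing. By A2 and A3, its cost is at most $k^{-2a}\lesssim q^{-2a(\nu+1)/\nu}$.

In any other block, an activated index satisfies $b_l\ge b_i/3$, hence $l\le Ck$. By A2, each selected index activates at most $C(1+h'k^{\nu+1})$ indices, and so costs $\lesssim\tau_k^2$. We have three options. Selecting nothing costs at most $k^{-2a}$. Selecting everything costs at most $C\sigma^2k^{2\nu+1}$. Selecting the indices with $|x_i|>\tau_k$ costs $\lesssim k^{-ap}\tau_k^{2-p}$, because there are at most $k^{-ap}\tau_k^{-p}$ of them and the others satisfy $x_i^2\le\tau_k^{2-p}|x_i|^p$. With the best option in each block, the total cost is $\lesssim\rho(q)$.

Let $g$ be the convolution of the $\mathcal N(0,h^2)$ density with the indicator of the $h'$-neighborhood of $\{\pm b_i:i\in I\}$. It is even and entire, takes values in $[0,1]$ on $\R$, and is bounded by $e^{1/2}$ for $|\mathrm{Im}\,z|\le h$. Moreover, $g(b_i)\ge1-\eta$ for $i\in I$, while $g\le\eta$ at $0$ and at the non-activated singular values. Take the real part $P$ of the polynomial of Lemma \ref{approx}, and define
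$$ f(b^2)=\tfrac12\big(P(b)+P(-b)\big)-P(0). $$
Then $|f(b_i^2)-g(b_i)|\le3\eta$ for all $i$. Thus $\Vert f\Vert_A\le2$, and $R(f;A,x)$ is at most a constant times the total cost plus $C\eta^2n^{2\nu+1}$. This proves the claim.\\

\textit{Lower bound: reduction to polynomials.} Let $d=\lfloor n/3\rfloor$ and $\beta_j=j^{-\nu}$. Choose numbers $\xi_j\ge0$, $j\le d$, with
\begin{equation}\label{ball}
3\sum_j\big((3j)^a\xi_j\big)^p\le1,
\end{equation}
and put $v_j=\xi_j^2/(\log n)^2$. Draw independent multiplicities $\mu_j$, uniform on $\{1,3\}$, and then $(A,x,y)$ from $\PP_\mu$. Complete $A$ to size $n$ by a diagonal block with entries $(d+1)^{-\nu},(d+2)^{-\nu},\dots$ Complete $x$ by zeros and $y$ by independent noise.

The completed matrix satisfies A2. The completed signal satisfies A3, except with probability at most $2ne^{-(\log n)^2/2}$. The added block depends only on the size of $A$, so a $q$-algorithm for the completed problem yields a $q$-algorithm for the original one. We may take its output in the unit ball.

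Let $J=\{j:\mu_j=3\}$. With $\mathcal L_j$ as above,
$$ \E\,\mathcal L_j(\mu)\ge\E\big[\mathcal L_j(\mu)\ind\{\mu_j=1\}\big]=\E\big[\mathcal L_j(\mu-2e_j)\ind\{j\in J\}\big]. $$
Summing over $j$, using \eqref{loss}, and arguing as in \eqref{trunc}, we obtain
\begin{equation}\label{half}
\mathcal M_q(\mathcal D)\ge\E\min_{f\in\mathcal F_q}V(f)-6\sqrt{2n}\,e^{-(\log n)^2/4},\qquad V(f)=\sum_{j\in J}r_j(f).
\end{equation}
The subtracted term is smaller than any negative power of $n$, so it can be ignored.

Let $\ell=\lceil\log_2(32n)\rceil$. With probability at least $31/32$, the set $J$ meets every run of $\ell$ consecutive indices. Call this event $\mathcal E$. For a large constant $C_2$, put
$$ Q=C_2q\ell^2,\qquad B=Q^{-\nu},\qquad H=B/q,\qquad H'=H/(600\ell). $$
Then $H'\le H\le q^{-\nu-1}\lesssim H'$. The gaps of the sequence $j^{-\nu}$ that meet $[0,2B]$ have length at most $CB/Q\le H'/(\ell+1)$. Also $H'^{-1/\nu}\lesssim\sqrt n$, so that $H'^{-1/\nu}\le d$ for large $n$. Therefore every subinterval of $[H',2B]$ of length $H'$ contains $\ell$ consecutive $\beta_j$ with $j\le d$. On $\mathcal E$, every subinterval of $[-2B,2B]$ of length $6H'$ then contains a point $\pm\beta_j$ with $j\in J$.

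The lower bounds on $V(f)$ derived below are at most one, so we may assume $V(f)\le1$. This implies $|f(\beta_j^2)|\le1/\sigma\le n$ for $j\in J$. Let $F(b)$ be either $f(b^2)$ or $1-f(b^2)$. Lemma \ref{width}, applied to $u\mapsto F(b+Bu)$, gives the following property on $\mathcal E$.

\begin{quote}
$(*)$ If $b\in[0,B]$ and $|F(b)|\ge1/2$, then $|F|\ge1/4$ on an interval of length $6H'$ contained in $[b-2H,b+2H]$.
\end{quote}

\textit{Lower bound: the first term of $\rho(q)$.} In each cell $[lH',(l+1)H')$, $1\le l<1200\ell$, choose $\ell$ consecutive $\beta_j$. This selects at most $1200\ell^2$ indices, all $\lesssim q^{1+1/\nu}$. Condition \eqref{ball} allows a common value $\xi_j\gtrsim q^{-a(\nu+1)/\nu}$ on them, with $\xi_j=0$ elsewhere. Apply $(*)$ to $1-f(b^2)$ at $b=0$. Up to sign, the resulting interval contains a whole cell. So $|1-f(\beta_j^2)|\ge1/4$ for some selected $j\in J$, and \eqref{half} yields
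\begin{equation}\label{first}
\mathcal M_q(\mathcal D)\gtrsim q^{-2a(\nu+1)/\nu}.
\end{equation}

\textit{Lower bound: the terms $t_k$.} If $(2k)^{-\nu}<4H$, then $t_k\le k^{-2a}\le Cq^{-2a(\nu+1)/\nu}$, and \eqref{first} is enough. Assume $(2k)^{-\nu}\ge4H$. We construct a non-empty set $I_k\subset[k,2k]$ with $|I_k|\tau_k^2\gtrsim\sigma^2k^{2\nu+1}$ and the following property. If $v_j=v$ on a subset $I\subset I_k$ and $v_j=0$ elsewhere, then on $\mathcal E$,
\begin{equation}\label{spikes}
V(f)\gtrsim|I\cap J|\,\min\{v,\tau_k^2\}.
\end{equation}

If $k\le Q$, take all the indices of $[k,2k]$. Then $\tau_k^2\lesssim\sigma^2k^{2\nu}$, and \eqref{spikes} follows from $r_j(f)\ge\frac12\min\{v_j,\sigma^2j^{2\nu}\}$.

If $k>Q$, take a maximal set of indices in $[k,2k]$ whose $\beta_j$ are more than $4H$ apart. Consecutive $\beta_j$ differ by at most $H$ in this range, so $|I_k|\ge ck^{-\nu}/H\ge ck(q/k)^{\nu+1}$, as required. Let $j\in I\cap J$. If $f(\beta_j^2)\le1/2$, the bias term of $r_j(f)$ is at least $v/4$. Otherwise, $(*)$ gives an interval of length $6H'$, within $2H$ of $\beta_j$, on which $|f(b^2)|\ge1/4$. These intervals are disjoint for different $j$, and they lie in $[\frac12(2k)^{-\nu},2k^{-\nu}]$. Each contains at least $\max\{\ell,cH'k^{\nu+1}\}$ consecutive values $\beta_l$. On $\mathcal E$, the number of these with $l\in J$ is $\gtrsim(k/q)^{\nu+1}$, and each of them has a variance term at least $c\sigma^2k^{2\nu}$. This proves \eqref{spikes}.

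Finally, take $|I|=\min\{|I_k|,\lceil(k^{-a}/\tau_k)^p\rceil\}$ and $\xi_j=ck^{-a}|I|^{-1/p}$ on $I$, which satisfies \eqref{ball} for small $c$. Since $\E[|I\cap J|\ind_{\mathcal E}]\ge|I|/4$, we get
$$ \E\min_{f\in\mathcal F_q}V(f)\gtrsim|I|\,\min\big\{k^{-2a}|I|^{-2/p},\tau_k^2\big\}. $$
If $k^{-a}\le\tau_k$, the right-hand side equals $k^{-2a}$. Otherwise it is at least
$$ c\,|I|\,\tau_k^2\gtrsim\min\big\{k^{-ap}\tau_k^{2-p},\sigma^2k^{2\nu+1}\big\}. $$
In both cases it is $\gtrsim t_k$. With \eqref{half} and \eqref{first}, this completes the proof. \hfill$\square$

\end{document}
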